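# Every Continuous Game Is a Limit of Four-Period Groundwater Banking Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the banking game in the multiperiod groundwater market of Cialenco and Ludkovski. Fix $J\ge2$ farmers with smooth, strongly concave profits, smooth increasing concave utilities and an interior spot equilibrium. Assume no discounting, and a banking cap under which the spot market always clears. For every continuous $J$-player game on the unit cube, we construct a four-period market whose first-period banking game is uniformly close to it, after rescaling and up to terms that do not affect incentives. This holds whichever equilibrium is played afterwards. Only the recharge process and the allocation rule are designed, and they can be arbitrarily close to constant and proportional, respectively. Hence best-response curves can approximate any continuous shape, best-response iterations can cycle with any period, and randomization can be unavoidable. For two identical risk-neutral farmers with quadratic profits, computing an approximate equilibrium from the weather tree is PPAD-hard with four periods and polynomial with three. For every $J$, the approximation theorem is false with three periods.

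**Keywords:** groundwater market, water banking, sub-game perfect equilibrium, universal approximation, PPAD.

**MSC2020:** 91B76, 91A15, 91A68. **JEL:** C73, Q25, C63.

## 1 Introduction

This paper asks how much can be proved about dynamic groundwater markets from assumptions on the farmers. In the model of Cialenco and Ludkovski [CL26], farmers receive random allocations of pumping rights. They bank some of them and trade the rest at the clearing price of [CL25]. The banking decisions form a stochastic game, which [CL26] solves by backward recursion and best-response iteration. For two farmers, the authors expect monotone best-response curves with a unique crossing (their Section 2.5). Their conclusion asks for guarantees on the iteration, and for a description of the equilibria that can occur.

Our first result, Theorem 2.3, is that with four periods the first-period game can approximate any continuous game, on a small scale. The profit and utility functions are fixed in advance. They may be quadratic and linear, or crop profits with logarithmic utility as in [CL26]. So within our standing assumptions, no further condition on preferences can guarantee monotone best responses, convergence of the iteration, or a pure equilibrium for all recharge processes and allocation rules (Corollary 2.4).

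We then consider identical risk-neutral farmers with linear demand for water. Theorem 2.5 shows that equilibrium computation is PPAD-hard for two farmers and four periods, when the number of weather states is part of the input. The difficulty is thus present already with two-dimensional holdings. Theorem 2.6 shows that the horizon cannot be shortened in either result.

The mechanism is the ban on borrowing. In the next-to-last period, a farmer starts to bank once holdings pass a threshold, and this hurts a farmer who is short of water. One period earlier, the latter therefore banks just enough to stay at the threshold, over a whole range of holdings. Her action is a linear function of the holdings plus a clipped linear function. Other drought scenarios convert this action into payoffs for everyone. A weather lottery over such continuations acts as a neural network with one hidden layer.

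### 1.1 Existing Literature on Strategic Storage

Positive results for storage games typically use commitment or assume concavity. Cruise, Flatley and Zachary [CFZ16] give existence and uniqueness results for stores that choose whole schedules. Eschenbaum and Greber [EG26] obtain pure Markov equilibria in a battery trading game when the continuation values are concave. It is known that inventories and capacity limits can create kinks, leading to asymmetric or multiple equilibria, or to no pure equilibrium [A85, AD05, MM13, BBS00]. Those works analyze particular phenomena in particular models. We show that the kinks generate all games, for all smooth preferences.

Our theorem is in the spirit of the Sonnenschein–Mantel–Debreu theorem [D74] and its dynamic versions by Boldrin and Montrucchio [BM86] and, for duopoly, Dana and Montrucchio [DM86]. There the payoff functions are built to fit the target, whereas here they are given. The density argument for ridge functions is standard [C89, P99]. Adding up unilateral deviations to locate an equilibrium goes back to Rosen [R65].

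On the computational side, Hajiaghayi and Mahdavi [HM26] prove PPAD-hardness for static network Cournot competition with many firms and demand of degree at least four. Lower degrees are tractable in their model. Our lower bound uses two agents, one commodity and linear demand. It is a reduction from bimatrix games [CDT09].

**Remark 1.1.** Section 2.3 of [CL26] states pure existence results for a formulation with a fictitious price-setter. We study the game that is set up and computed in their Sections 2.4, 2.5 and 3, where each farmer accounts for her effect on the current price. Corollary 2.4 shows that pure existence does not extend to that game.

## 2 Model and Main Results

As in [CL26], Fraktur letters denote sums over farmers, so $\mathfrak x=\sum_jx_j$. The unit vectors are $\mathbf e_j$, and $\xi\wedge1$ is taken coordinatewise.

### 2.1 The spot market

Farmer $j\in\{1,\dots,J\}$, $J\ge2$, has a continuous, strictly concave profit function $G_j$ on $[\underline c_j,\overline c_j]\subset[0,\infty)$. Her utility $U_j$ is increasing and concave on an open interval. Her demand $D_j(p)$ maximizes $G_j(c)-pc$. If the unbanked rights are $x\in\mathbb R^J$, the price $p$ solves $\sum_jD_j(p)=\mathfrak x$, and her utility is

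$$v_j(x)=U_j(L_j),\qquad L_j=G_j(D_j(p))+p\,(x_j-D_j(p)).$$

Banking is capped at $\bar b>0$. Caps are also used in the experiments of [CL26].

**Assumption 2.1.**

(a) There are $p^*>0$ and interior points $c_j^*$ with $G_j'(c_j^*)=p^*$. Near $c_j^*$, $G_j$ is $C^2$ with $G_j''<0$. Near $G_j(c_j^*)$, $U_j$ is $C^2$ with $U_j'>0$.

(b) For $x$ in a neighborhood of $c^*+[-\bar b,\bar b]^J$, there is a unique clearing price, and each $L_j$ lies in the domain of $U_j$.

Part (b) makes the $v_j$ well defined and continuous. It follows from (a) when $\bar b$ is small enough. Put $\theta=c^*/\mathfrak c^*$.

### 2.2 Recharge and banking

There are $T$ trading periods $t=0,\dots,T-1$. The recharge $R(t)$ is a finite Markov chain with a given initial state. Farmer $j$ receives $\Theta_j(R(t))$, where $\sum_j\Theta_j(r)=r$. After observing $R(t)$, the farmers simultaneously choose $b_j(t)\in[0,\bar b]$, with $b(-1)=b(T-1)=0$. Farmer $j$ maximizes

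$$\mathbb E\sum_{t=0}^{T-1}v_j\big(\Theta(R(t))+b(t-1)-b(t)\big).$$

It is convenient to describe the environment by a *weather tree*: a finite tree with transition probabilities and an allocation vector at each node. When the total allocations at the nodes are distinct, the tree defines a chain $R$ and a rule $\Theta$.

### 2.3 Sub-game perfect equilibria

Strategies may be mixed. They may depend measurably on the whole history, including finitely-valued public signals in periods $t\ge1$ that carry no further information about future allocations.

**Definition 2.2.** A profile is an *$\varepsilon$-equilibrium* if no farmer can gain more than $\varepsilon$ by deviating in any sub-game. It is a *continuation $\varepsilon$-equilibrium* if this holds in the sub-games starting at $t\ge1$. Given a continuation, the *first-period game* has payoffs $F_j(b)$, the expected total utilities when $b(0)=b$.

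Such profiles exist for every $\varepsilon>0$. Indeed, solve the game on a fine action grid by backward induction, and after any other history play as after the rounded history. Uniform continuity bounds the gain from deviating.

**Theorem 2.3.** *Let Assumption 2.1 hold, let $g:[0,1]^J\to\mathbb R^J$ be continuous, and let $\eta>0$. There are a finite Markov chain with $|R(t)-\mathfrak c^*|\le\eta$, a smooth allocation rule with*

$$|\Theta_j(r)-\theta_jr|+|\Theta_j'(r)-\theta_j|\le\eta\quad\text{for all }r,j,$$

*positive numbers $b_0\le\bar b$, $\alpha_j$, $\varepsilon$, and affine functions $\ell_j$ with the following properties. For $T=4$ and every continuation $\varepsilon$-equilibrium:*

*(i) $|\alpha_jF_j(b_0\xi)-\ell_j(\xi_{-j})-g_j(\xi)|\le\eta$ for all $\xi\in[0,1]^J$ and all $j$.*

*(ii) If $\xi_{-j}\in[0,1]^{J-1}$ and $1+\eta\le\xi_j\le\bar b/b_0$, then $F_j(b_0\xi)<F_j(b_0(1,\xi_{-j}))-\varepsilon$.*

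*(iii) If the profile is an $\varepsilon$-equilibrium and $\xi=b(0)/b_0$, then $\mathbb P(\max_j\xi_j>1+\eta)\le\eta$, and $\xi\wedge1$ is a mixed $\eta$-Nash equilibrium of $g$.*

The conclusions persist when $\varepsilon$ is decreased. In particular, they apply to every exact sub-game perfect equilibrium.

### 2.4 Two farmers

**Corollary 2.4.** *Let Assumption 2.1 hold with $J=2$, and let $\eta>0$. Each of the following occurs in the first period of some market as in Theorem 2.3. Banks are measured in units of $b_0$.*

*(a) Given continuous $f_1,f_2:[0,1]\to[0,1]$, every $\varepsilon$-best response of farmer $j$ to $\xi_{-j}\in[0,1]$ is within $\eta$ of $f_j(\xi_{-j})$.*

*(b) Given a self-map $\mathsf p$ of $\{1,\dots,N\}$, there are disjoint nondegenerate closed intervals $I_k$ such that one round of best responses, by farmer 2 and then farmer 1, sends $I_k$ into $I_{\mathsf p(k)}$.*

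*(c) Given a probability law $P$ on $[0,1]$, in every $\varepsilon$-equilibrium the law of each farmer's bank is within $\eta$ of $P$ in the Prokhorov metric.*

*Proof.* We apply Theorem 2.3 with a sufficiently small tolerance. For (a), take $g_j=-(\xi_j-f_j(\xi_{-j}))^2$. For (b), choose $I_k\subset(0,1)$ and use (a), with $f_2$ the identity and $f_1$ equal to the midpoint of $I_{\mathsf p(k)}$ on a neighborhood of $I_k$.

For (c), let $\varphi_k$ be the hat functions of a fine grid, and let $p_k>0$ be probabilities close to $\int\varphi_k\,dP$. Take $g_1=-g_2=\sum_k\varphi_k(\xi_1)\varphi_k(\xi_2)/p_k$. In an $\eta'$-Nash equilibrium, deviations to grid points give

$$\max_k\mathbb E\varphi_k(\xi_2)/p_k-\min_k\mathbb E\varphi_k(\xi_1)/p_k\le2\eta'.$$

The maximum is at least $1$ and the minimum is at most $1$. Hence both probability vectors $(\mathbb E\varphi_k(\xi_j))_k$ tend to $(p_k)$ as $\eta'\to0$. ∎

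### 2.5 Complexity and the horizon

A *benchmark market* has $G_j(c)=4c-c^2/2$ on $[0,4]$, $U_j(L)=L$, $\bar b=1$, and a weather tree with individual allocations in $[3/2,5/2]$. Assumption 2.1 holds with $p^*=c_j^*=2$.

In the *equilibrium problem*, the input is a weather tree with rational data, and $1/\varepsilon$ in unary. The output is the period-0 part of some $\varepsilon$-equilibrium, given as finitely supported rational mixed actions.

**Theorem 2.5.** *The equilibrium problem is PPAD-hard for benchmark markets with $J=2$ and $T=4$.*

**Theorem 2.6.** *In a benchmark market with $T\in\{2,3\}$, the exact continuation equilibrium is unique. Its first-period game has the following properties.*

*(a) For every $J$, $\sum_j\partial_j^2F_j\le0$ as a distribution on $(0,1)^J$. Consequently, for $g_j=\xi_j^2$ and some $\eta>0$ depending only on $J$, no such market satisfies Theorem 2.3(i).*

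*(b) For $J=2$, each $F_j$ is concave in $b_j$, a pure sub-game perfect equilibrium exists, and the equilibrium problem is solvable in polynomial time.*

Section 3 describes the construction. The remaining proofs are in Appendix A.

## 3 The Quadratic Market

Below, $C$ and $c$ are positive constants that may change from line to line. The symbol "const" denotes a quantity that depends only on the tree and the farmer.

### 3.1 Small fluctuations

With all derivatives evaluated at the points of Assumption 2.1, put

$$K=\sum_j\frac1{|G_j''|},\qquad s_j=\frac1{K|G_j''|},\qquad a_j=-K(p^*)^2\frac{U_j''}{U_j'},\qquad\lambda_j=\frac{1-s_j}{1+a_j}.$$

Then $\sum_js_j=1$, $a_j\ge0$ and $0<\lambda_j<1$. Define

$$\phi_j(y)=\frac K{1-s_j}\Big(\frac{v_j(c^*+y)-v_j(c^*)}{U_j'}-p^*y_j\Big),\qquad u_j(y)=\frac{\frac12s_j\mathfrak y^2-y_j\mathfrak y-\frac12a_jy_j^2}{1-s_j}.$$

The sum of $y_j$ over all periods does not depend on the actions. So we may use $\phi_j$ as the stage payoff. In a benchmark market, direct substitution gives $\phi_j=u_j$.

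**Lemma 3.1.** *We have $\phi_j(y)=u_j(y)+o(|y|^2)$ as $y\to0$. On a compact neighborhood of $[-\bar b,\bar b]^J$,*

$$\phi_j(y)\ge-Cy_j^2,\qquad\sum_j(1-s_j)\phi_j(y)\le-c\,\mathfrak y^2.\tag{3.1}$$

*Proof.* We have $p=p^*-\mathfrak y/K+o(|y|)$, and the derivative of $\max_c(G_j(c)-pc)$ in $p$ is $-D_j(p)$. Thus

$$L_j=G_j(c_j^*)+p^*y_j+K^{-1}\big(\tfrac12s_j\mathfrak y^2-y_j\mathfrak y\big)+o(|y|^2),$$

and expanding $U_j$ gives the first claim.

For small $y_j$, the lower bound follows from $L_j\ge G_j(c_j^*+y_j)$. For other $y_j$ it follows from boundedness. By concavity of $U_j$, the sum in (3.1) is at most

$$K\sum_j\big[G_j(D_j)-G_j(c_j^*)-p^*(D_j-c_j^*)\big]\le-c\sum_j(D_j-c_j^*)^2\le-c\,\mathfrak y^2/J.\qquad∎$$

In the four-period *quadratic market*, a tree specifies vectors $\omega(t)\in\mathbb R^J$, and the stage payoff is $u_j(\omega(t)+b(t-1)-b(t))$. The *holdings* in period $t$ are $\omega(t)+b(t-1)$, and $b_j(t)\in[0,B_t]$. We call the finite caps $B_t$ *slack* if they are nondecreasing in $t$, at least $1$, and at least twice every $|\omega_j|$ in the tree.

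Let $S=\mathbf 1\mathbf 1^\top+\operatorname{diag}(1/\lambda_j)$. Then

$$\partial_ju_j(y)=-(Sy)_j,\qquad\partial_ku_j(y)=\chi_j(y):=\frac{s_j\mathfrak y-y_j}{1-s_j}\quad(k\ne j).$$

With $\Delta=y-y'$ and $c_0=\frac12\min_j(1/\lambda_j-1)>0$, it follows that

$$\sum_j\big[u_j(y_j',y_{-j})-u_j(y)\big]=\Delta\cdot Sy-\tfrac12\sum_jS_{jj}\Delta_j^2\ \ge\ \Delta\cdot Sy'+c_0|\Delta|^2.\tag{3.2}$$

### 3.2 The last two periods

Let $d(z)$ minimize $d\cdot Sd$ over $d\le z$, and put $\Psi_j(z)=\frac12u_j(d(z))$. The optimality conditions are $d\le z$ and $Sd\le0$, with $(Sd)_j=0$ whenever $d_j<z_j$. Equivalently,

$$d_j=\min(z_j,-\lambda_j\mathfrak d).\tag{3.3}$$

Summing over $j$ shows that $\mathfrak d\le0$. The map $d$ is continuous, piecewise linear and positively homogeneous. It vanishes for $z\ge0$.

**Lemma 3.2.** *Let the caps be slack, let $w$ be the period-2 holdings, and suppose $\omega(3)$ is known. Put $z=w-\omega(3)$. The unique equilibrium is $b(2)=(z-d(z))/2$. In every $\varepsilon$-equilibrium with $\varepsilon\le1$, the payoff of farmer $j$ is*

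$$\tfrac12u_j(w+\omega(3))+\Psi_j(z)+O\big(\sqrt\varepsilon(1+|z|)\big).$$

*Proof.* By the parallelogram law, the payoff at $b(2)=b$ is $\frac12u_j(w+\omega(3))+\frac12u_j(z-2b)$. The proposed action lies in $[0,z_j^+/2]\subset[0,B_2]$ by (3.3). It satisfies each farmer's first-order condition, so it is an equilibrium.

In an $\varepsilon$-equilibrium, apply (3.2) with $y=z-2b$ and $y'=d(z)$. Optimality of $d(z)$ gives $\Delta\cdot Sy'\ge0$. Hence $\mathbb E|\Delta|^2\le C\varepsilon$, which gives uniqueness and the estimate. ∎

If $\omega(3)$ is random, replacing it by its conditional mean changes payoffs by constants. We need $\Psi$ near two kinds of points.

**Farmer $h$ alone is short.** Put $\Lambda=1+\sum_j\lambda_j$ and $\Lambda_h=\Lambda-\lambda_h$. Define $d^h_h=\Lambda_h$ and $d^h_j=-\lambda_j$ for $j\ne h$. The coordinates of $d^h$ sum to $1$, and $Sd^h=(\Lambda/\lambda_h)\mathbf e_h$. Near $z^h=\mathbf 1-2\mathbf e_h$, the optimality conditions give $d(z)=z_hd^h/\Lambda_h$. Therefore

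$$\Psi_j(z)=-\tfrac12\gamma_{jh}z_h^2\quad\text{near }z^h,\qquad\gamma_{jh}=-u_j(d^h)/\Lambda_h^2.\tag{3.4}$$

Since $\Lambda_h>1$, we have $\gamma_{hh}>0$. Define matrices $M^h$ by

$$M^h_{jk}=\rho_h\,\partial_ku_j(d^h)+\gamma_{jh}1_{k=h},\qquad\rho_h=\gamma_{hh}\lambda_h/\Lambda>0.$$

The choice of $\rho_h$ makes the diagonal of $M^h$ zero.

**Farmer $J$ is about to bank.** Fix $i<J$, and put $n=S\mathbf e_J$. Define

$$z^*_J=\lambda_J,\qquad z_i^*=-s_i-s_J-\lambda_J,\qquad z_j^*=-s_j\quad(j\ne i,J).$$

The coordinates sum to $-1$, so $(Sz^*)_J=0$ and $(Sz^*)_j<0$ for $j<J$. Hence $d(z)=z-(n\cdot z)^+\mathbf e_J/S_{JJ}$ near $z^*$. Also $\partial_Ju_j(z^*)$ is positive for $j=i$ and zero otherwise. With $\pi_*=2S_{JJ}/\partial_Ju_i(z^*)$, we obtain

$$\Psi_j(z^*+\zeta)=\Psi_j(z^*)+\tfrac12\nabla u_j(z^*)\cdot\zeta-\pi_*^{-1}1_{j=i}(n\cdot\zeta)^++O(|\zeta|^2).\tag{3.5}$$

By quadratic growth, this holds for all $\zeta\in\mathbb R^J$.

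### 3.3 The last three periods

**Definition 3.3.** A pair $(\kappa,\nu)\in\mathbb R^J\times(\mathbb R^J\setminus\{0\})$ is *available* if there are $w^0\in\mathbb R^J$, linear functions $\ell_j$ and a constant $C$ with the following property. For every large $Z$ there is a tree for periods 2 and 3 such that, for all $x\in\mathbb R^J$ and all slack caps, the payoffs $W_j$ in every $Z^{-4}$-equilibrium from period-1 holdings $w^0+x$ satisfy

$$\big|W_j/Z-\text{const}-\ell_j(x)-\kappa_j(\nu\cdot x)^+\big|\le C(Z^{-1/4}+|x|^2).\tag{3.6}$$

For $\pi\in[0,1]^J$ and $r\in\{1,2\}^J$, put

$$A=\tfrac32S+\operatorname{diag}(\pi_h\gamma_{hh}),\qquad q=A^{-1}n,\qquad M=\sum_h\pi_hr_hM^h.$$

**Proposition 3.4.** *There is $\pi_0>0$ such that the following hold.*

*(a) If $\pi\in(0,\pi_0)^J$, then $q$ has positive coordinates. For all $r$ and all $i<J$, both pairs $(\pm q_i^{-1}MA^{-1}\mathbf e_i,\ Sq)$ are available.*

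*(b) For each $i$, there is an available pair $(\kappa,\mathbf e_i)$ with $\kappa_i>0$.*

Call $\nu$ *full* if every vector of $\mathbb R^J$ is a nonnegative combination of vectors $\kappa$ with $(\kappa,\nu)$ available. A *network* is a map on $\mathbb R_+^J$ given by a finite sum

$$H(\xi)=\text{an affine map}+\sum_lm_l\kappa^l(\nu^l\cdot\xi-t_l)^+,$$

where $m_l\ge0$ and each $(\kappa^l,\nu^l)$ is available. Write $\|H\|=1+\sum_lm_l(1+t_l^2)$.

**Lemma 3.5.** *The full directions contain an open ball in $(0,\infty)^J$. For $J=2$, they contain $Sq$ for every $\pi\in(0,\pi_0)^J$. Every continuous, compactly supported map $\mathbb R_+^J\to\mathbb R^J$ is a uniform limit of networks.*

### 3.4 The first period

**Proposition 3.6.** *Let $H$ be a network and $0<\delta\le c/\|H\|$. There are a tree and affine functions $\ell_j$ such that, for all slack caps and every continuation $\delta^{32}$-equilibrium of the quadratic market,*

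$$\big|\delta^{-2}F_j(\delta\xi)-\ell_j(\xi_{-j})-\tfrac43u_j(\xi)-H_j(\xi)\big|\le C\|H\|\delta\,(1+|\xi|^2)\tag{3.7}$$

*whenever $\delta\xi\in[0,B_0]^J$. The constants $c,C$ depend only on the preferences and on the set of pairs used in $H$.*

*Proof.* Put $Z=\delta^{-8}$ and $b=b(0)=\delta\xi$. With probability $m_l\delta/Z$, the weather moves to the tree of the $l$-th pair. Its period-1 allocation is $w^0-\delta t_l\nu^l/|\nu^l|^2$, where $w^0$ belongs to that pair. By (3.6), the contribution of this branch to $\delta^{-2}F_j$ is an affine function of $\xi$ plus

$$m_l\kappa_j^l(\nu^l\cdot\xi-t_l)^++O\big(m_l\delta(1+t_l^2+|\xi|^2)\big).$$

With the remaining probability, which is $1-O(\|H\|\delta^9)$, all later allocations are zero. On this branch $\Psi$ vanishes. By Lemma 3.2, the payoff at $b(1)=\beta$ is

$$u_j(b-\beta)+\tfrac12u_j(\beta)=\tfrac13u_j(b)+\tfrac32u_j(\beta-\tfrac23b),$$

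up to $O(\delta^{16}(1+|\beta|))$. The deviations to $\frac23b_j$ and (3.2) give $\mathbb E|\beta-\frac23b|^2\le C\delta^{16}(1+|b|)$. So the value of this branch is $\frac13u_j(b)+O(\delta^{16}(1+|b|))$.

Finally, take $\omega(0)=\delta\bar\omega$. The period-0 payoff divided by $\delta^2$ is $u_j(\xi)+(S\bar\omega)_j\xi_j$, plus an affine function of $\xi_{-j}$. Since $S$ is invertible, we can choose $\bar\omega$ so that, for every $j$, the linear term in $\xi_j$ matches that of $H_j$. ∎

## 4 Conclusion

Under Assumption 2.1, any general guarantee of monotonicity, convergence or pure existence for the undiscounted four-period banking game must restrict the recharge law or the allocation rule. Small fluctuations and a smooth, increasing, nearly proportional rule are not enough.

Our examples use many weather states, rare events and a very small scale $b_0$. They do not contradict the regular behavior seen in the case studies of [CL26]. We have not treated exactly proportional allocations, a fixed positive discount rate, or noise of a fixed size with a smooth density.

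## A Proofs

### A.1 Proof of Proposition 3.4

The matrix $A$ is $\frac32\mathbf 1\mathbf 1^\top$ plus a diagonal matrix whose $h$-th entry exceeds $\pi_h\gamma_{hh}$. By the Sherman–Morrison formula, $A^{-1}$ has negative off-diagonal entries, and $\pi_J\gamma_{JJ}(A^{-1})_{JJ}<1$. Hence

$$q=\tfrac23\big(\mathbf e_J-\pi_J\gamma_{JJ}A^{-1}\mathbf e_J\big)$$

is positive when $\pi_J>0$.

We treat (a) and (b) together. In case (b), take $\pi=\pi_i\mathbf e_i$ with $0<\pi_i<\pi_0$, take $r=\mathbf 1$, and omit every term involving $z^*$ or $(n\cdot\beta)^+$.

**Step 1: the tree.** Let all coordinates of $\hat b$ equal an integer $\bar\beta$, chosen in Step 3, except that $\hat b_i=0$ in case (b). Let $Z\ge2\bar\beta$ be large, and assume $J\pi_0<1/2$. In period 2 the weather reveals

$$z=\begin{cases}Zr_hz^h&\text{with probability }\pi_h,\quad h=1,\dots,J,\\ Zz^*&\text{with probability }\pi_*/Z,\\ \hat b&\text{otherwise.}\end{cases}$$

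Set

$$y^0=2Z\sum_h\pi_hr_h\rho_hd^h-\pi_*z^*,\qquad\omega(2)=\frac{y^0+z}2-\hat b,\qquad\omega(3)=\frac{y^0-z}2.$$

Write the period-1 holdings as $\hat b+x$, and the banks as $b(1)=\hat b+\beta$. Slack caps are at least $Z$. So every $|\beta_j|\le\bar\beta$ is feasible, subject to $\beta_i\ge0$ in case (b).

Consider a $Z^{-4}$-equilibrium. By Lemma 3.2, the payoff at $\beta$ is

$$u_j(x-\beta)+\tfrac12u_j(y^0+\beta)+\mathbb E_z\Psi_j(z+\beta)+O\big(Z^{-2}(Z+|\beta|)\big).$$

By (3.4), (3.5) and homogeneity, this equals

$$\text{const}+Z(M\beta)_j+\Phi_j(x,\beta)+\mathcal E_j(\beta),\tag{A.1}$$

where

$$\Phi_j=u_j(x-\beta)+\tfrac12u_j(\beta)-\tfrac12\sum_h\pi_h\gamma_{jh}\beta_h^2-1_{j=i}(n\cdot\beta)^+,$$

$$|\mathcal E_j(\beta)|\le\frac CZ(1+|\beta|^2)+C_1\pi_0|\beta|^2\,1_{|\beta|>cZ}.\tag{A.2}$$

The last term covers those $\beta$ for which (3.4) does not apply. The constants do not depend on $\bar\beta$, and $C_1$ depends only on the preferences. Choose $\pi_0$ so that also $4JC_1\pi_0\le c_0$.

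Since $M$ has zero diagonal, the large term $Z(M\beta)_j$ does not affect incentives in period 1.

**Step 2: the game $\Phi$.** Consider the game with payoffs $\Phi_j$ and real actions, with $\beta_i\ge0$ in case (b). Each payoff is strongly concave in the farmer's own action. The equilibrium conditions are

$$Sx-A\beta=\tau\mathbf e_i,$$

together with a condition on the multiplier $\tau$.

In case (a), $n_i=1$, and $\tau$ is a subgradient of $(\cdot)^+$ at $n\cdot\beta$. With $\nu=Sq$ we have $n\cdot\beta=\nu\cdot x-\tau q_i$. Hence

$$\tau(x)=\min\{1,(\nu\cdot x)^+/q_i\}.$$

In case (b), the condition is $\tau\le0\le\beta_i$ and $\tau\beta_i=0$. Here $Ad^i$ is a positive multiple of $\mathbf e_i$. So $\beta_i$ is a positive multiple of $d^i\cdot(Sx-\tau\mathbf e_i)=\Lambda x_i/\lambda_i-\tau\Lambda_i$, and

$$\tau(x)=\frac{\Lambda}{\lambda_i\Lambda_i}(x_i-x_i^+).$$

In both cases there is a unique pure equilibrium $\beta^*(x)=A^{-1}(Sx-\tau(x)\mathbf e_i)$, and it is Lipschitz in $x$.

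**Step 3: stability.** Now let $\beta$ be the random action in the given $Z^{-4}$-equilibrium. As in (3.2),

$$\sum_j\big[\Phi_j(x,(0,\beta_{-j}))-\Phi_j(x,\beta)\big]\ge\tfrac32c_0|\beta|^2-C(1+|x|)|\beta|.$$

For large $Z$, the errors (A.2) change this sum by at most $c_0(1+|\beta|^2)$. The true gains have expected sum at most $JZ^{-4}$. Therefore

$$\mathbb E|\beta|^2\le C(1+|x|^2)\quad\text{for all }x.\tag{A.3}$$

In case (a), let $x^1=q_i\nu/|\nu|^2$. In case (b), let $x^1=0$. For the rest of this step, suppose $|x|\le|x^1|+1$.

Let $\beta_j'$ be the best response in $\Phi$ to the mixed action $\beta_{-j}$. By (A.3), it is bounded by a constant independent of $\bar\beta$. Choose $\bar\beta$ above this constant, so that $\beta_j'$ is feasible.

Since $\frac12A_{jj}\ge\frac32+c_0$, any action with $|\beta_j|>C$ earns at least $\beta_j^2$ less than the action $0$ in the true game. Replacing these actions by $0$ shows that $\mathbb E[\beta_j^2;|\beta_j|>C]\le Z^{-4}$. By (A.2), it follows that $\mathbb E|\mathcal E_j|\le C/Z$, both at $\beta$ and at $(\beta_j',\beta_{-j})$. Thus switching to $\beta_j'$ gains at most $C/Z$ in $\Phi$. Strong concavity gives

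$$\mathbb E|\beta-\beta'|^2\le C/Z.$$

The difference between farmer $i$'s payoffs in $\Phi$ at two bounded actions is Lipschitz in $\beta_{-i}$. So $\beta_i'$ is a $CZ^{-1/2}$-best response to $\beta_{-i}'$, and it lies within $CZ^{-1/4}$ of the exact one. Let $\tilde\beta$ be $\beta'$ with its $i$-th coordinate replaced by that exact response.

For $j\ne i$, the first-order condition is linear, so $(Sx-A\tilde\beta)_j=O(Z^{-1/4})$. Define $\tilde x$ by $(S\tilde x)_i=(Sx)_i$ and $(S\tilde x)_j=(A\tilde\beta)_j$ for $j\ne i$. Then $\tilde\beta=\beta^*(\tilde x)$ and $|\tilde x-x|\le CZ^{-1/4}$. Hence

$$\mathbb E|\beta-\beta^*(x)|\le CZ^{-1/4}.\tag{A.4}$$

**Step 4: payoffs.** By (A.1)–(A.4), the quantity $W_j/Z-\text{const}-(M\beta^*(x))_j$ is $O(Z^{-1/4})$ for $|x|\le|x^1|+1$, and $O(1+|x|^2)$ for all $x$. Moreover,

$$M\beta^*(x)=MA^{-1}Sx-\tau(x)MA^{-1}\mathbf e_i.$$

In case (a), for small $x$,

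$$\tau(x)=\frac{(\nu\cdot x)^+}{q_i},\qquad\tau(x^1+x)=1+\frac{\nu\cdot x-(\nu\cdot x)^+}{q_i}.$$

So $w^0=\hat b$ and $w^0=\hat b+x^1$ give (3.6) for small $x$, with the two signs. For all other $x$, the error is $O(|x|^2)$.

In case (b), $w^0=\hat b$ gives (3.6) with $\nu=\mathbf e_i$ and with $\kappa$ a positive multiple of $M^id^i$. Finally, $(M^id^i)_i=-\rho_i\chi_i(d^i)\sum_{k\ne i}\lambda_k>0$, because $\chi_i(d^i)<0$. ∎

### A.2 Proof of Lemma 3.5

Put $\mu_j=(s_j+\lambda_j)/(1-s_j)$. Then $\chi_j(d^h)=\mu_j$ for $j\ne h$, and $\chi_h(d^h)=-(\Lambda_h-s_h)/(1-s_h)$. Euler's identity $2u_j(d)=d\cdot\nabla u_j(d)$ gives

$$\gamma_{jh}=-\frac{(1+\lambda_j)\mu_j}{2\Lambda_h^2}\quad(j\ne h),\qquad\rho_h=\frac{1-\vartheta_h}{2\Lambda_h},\qquad\vartheta_h:=\frac{\Lambda_h-1}{\Lambda_h}\cdot\frac{\Lambda_h-s_h}{(1+a_h)\Lambda}.$$

In Proposition 3.4(a), both signs and all $r$ are allowed. So $Sq$ is full if the vectors $M^hA^{-1}\mathbf e_i$, with $h\le J$ and $i<J$, span $\mathbb R^J$.

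**The case $J=2$.** Here $0<\vartheta_h<\frac12$, since $1<\Lambda_h<2$. The vector $(s_2M^h_{12},s_1M^h_{21})$ is a nonzero multiple of $(1-\vartheta_1,\vartheta_1)$ for $h=1$, and of $(\vartheta_2,1-\vartheta_2)$ for $h=2$. These are independent, so $M^1$ and $M^2$ span the matrices with zero diagonal. Both coordinates of $A^{-1}\mathbf e_1$ are nonzero. Spanning therefore holds for every $\pi\in(0,\pi_0)^2$.

**The case $J\ge3$.** Suppose $\zeta\ne0$ is orthogonal to all these vectors. Then each $\zeta^\top M^h$ is a multiple of the last row of $A$, which is $(\frac32,\dots,\frac32,A_{JJ})$. So $\zeta$ belongs to the space $\mathcal N$ of vectors for which the first $J-1$ entries of each $\zeta^\top M^h$ agree. This space does not depend on $\pi$. For $k\ne h$,

$$(\zeta^\top M^h)_k=\rho_h(\Sigma_h-\zeta_k\mu_k),\qquad\Sigma_h=\sum_j\zeta_j\chi_j(d^h).\tag{A.5}$$

Taking $h=J$ shows that, on $\mathcal N$, the numbers $\zeta_k\mu_k$ with $k<J$ agree. If they vanish, the first two entries of $\zeta^\top M^1$ differ by $\zeta_J\gamma_{J1}$, so $\zeta=0$. Thus $\dim\mathcal N\le1$.

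Suppose $\zeta^\top M^h=0$ for every $h$. By (A.5), all the numbers $\zeta_k\mu_k$ and $\Sigma_h$ share one value, which we scale to $1$. The equation $\Sigma_h=1$ then reads $\Lambda=(J-1)(s_h+\lambda_h)$. Summing over $h$ gives $J\Lambda=(J-1)\Lambda$, a contradiction.

Hence some $\zeta^\top M^h$ is nonzero, and its direction determines $A_{JJ}$. So spanning fails for at most one value of $\pi_J$.

**Density.** We have $\partial q/\partial\pi_h=-\gamma_{hh}q_hA^{-1}\mathbf e_h$, and these $J$ vectors are independent. So $\pi\mapsto Sq$ is an open map, and the full directions contain an open ball $\mathcal B\subset(0,\infty)^J$.

Let $\nu\in\mathcal B$ and $\kappa\in\mathbb R^J$. Then $\kappa f(\nu\cdot\xi)$ is a network for every continuous piecewise linear $f$ with finitely many pieces. Therefore $\kappa e^{-t\nu\cdot\xi}$ is a uniform limit of networks on $\mathbb R_+^J$, for each $t>0$.

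The cone $\bigcup_{t>0}t\mathcal B$ is open and closed under addition. So these exponentials span an algebra in $C_0(\mathbb R_+^J)$ that separates points and vanishes nowhere. The Stone–Weierstrass theorem completes the proof. ∎

### A.3 Proof of Theorem 2.3

We first give a criterion that keeps play near the cube.

**Lemma A.1.** *Let $\tilde g:\mathbb R_+^J\to\mathbb R^J$ be continuous, with $|\tilde g|\le C(1+|\xi|^2)$ and*

$$\tilde g_j(\xi)\le\tilde g_j(\xi_j\wedge1,\xi_{-j})-c(\xi_j^2-1)^+.\tag{A.6}$$

*Consider a game on $[0,B]^J$, $B\ge1$, whose $j$-th payoff is within $\eta_1(1+|\xi|^2)$ of $\tilde g_j$ after subtracting a function of $\xi_{-j}$. Let $\xi$ be a mixed $\eta_1$-Nash equilibrium, and put $X=\sum_j(\xi_j^2-1)^+$.*

*As $\eta_1\to0$, uniformly over such games and equilibria, $\mathbb EX=O(\eta_1)$ and $\xi\wedge1$ is an $o(1)$-Nash equilibrium of $\tilde g$ on the cube. If $\tilde g$ is locally Lipschitz with $|\nabla\tilde g|\le C(1+|\xi|)$, then $o(1)$ improves to $O(\eta_1)$, with a constant depending only on $J,c,C$.*

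*Proof.* Adding the gains from the deviations $\xi_j\mapsto\xi_j\wedge1$ gives $c\,\mathbb EX\le J\eta_1+2J\eta_1(1+J+\mathbb EX)$. So $\mathbb EX=O(\eta_1)$.

By continuity and growth, for each $\eta'>0$ there is $C'$ with $|\tilde g(\xi)-\tilde g(\xi\wedge1)|\le\eta'+C'X$. Under the gradient bound we may take $\eta'=0$. Apply this estimate to the profile and to each deviation in $[0,1]$. ∎

**Step 1: the quadratic market.** Let $\varphi$ be continuous and nonincreasing, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Put

$$\tilde g_j(\xi)=\tfrac43u_j(\xi)+\big(g_j-\tfrac43u_j+C_2\big)(\xi\wedge1)\prod_k\varphi(\xi_k),$$

where the constant $C_2$ makes the function in parentheses nonnegative. On the cube, $\tilde g_j=g_j+C_2$. The second term is nonincreasing in $\xi_j\ge1$, and $\partial_ju_j\le-2\xi_j$ on $\mathbb R_+^J$. So (A.6) holds.

Fix a small $\eta_1>0$. By Lemma 3.5 and Proposition 3.6, there are $\delta<\eta_1$ and a tree $\omega$ such that

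$$|\delta^{-2}F_j(\delta\xi)-\ell_j(\xi_{-j})-\tilde g_j(\xi)|\le\eta_1(1+|\xi|^2)\tag{A.7}$$

for all slack caps and every continuation $\delta^{32}$-equilibrium of the quadratic market.

**Step 2: nearly proportional allocations.** Adding an exogenous martingale $\zeta(t)$ to $\omega(t)$ does not change incentives in the quadratic market. Indeed, the total payoff changes by a term free of the actions, plus

$$\sum_t\nabla u_j\big(\zeta(t+1)-\zeta(t)\big)\cdot b(t),$$

and each summand has conditional mean zero when $b(t)$ is chosen.

Choose a smooth odd map $\Gamma_0:\mathbb R\to\{y:\mathfrak y=0\}$, supported in $\{1<|r|<2\}$, with $|\Gamma_0'|\le\eta/2$. Arrange that, at $J$ points of $(1,2)$, its values are $0$ and a basis of this hyperplane. Let $E$ consist of these points and their negatives. The vectors $\theta r+\Gamma_0(r)$, $r\in E$, form a symmetric spanning set. So their convex hull contains a ball around $0$. Put

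$$\Gamma(r)=\theta r+\sum_{t=1}^3N_t\Gamma_0(r/N_t),\qquad N_{t+1}\ge2N_t.$$

The summands have disjoint supports. Hence $|\Gamma'-\theta|\le\eta/2$, and the convex hull of $\Gamma(N_tE)$ contains the ball of radius $cN_t$ around $0$.

Set $r(0)=0$. Given the past, draw $r(t+1)\in N_{t+1}E$, independently of the future of the old tree, so that

$$\mathbb E_t\Gamma(r(t+1))=\Gamma(r(t))-\omega(t)+\mathbb E_t\omega(t+1).$$

This is possible if $N_1,N_2,N_3$ are successively chosen large enough. Then $\Gamma(r(t))-\omega(t)$ is a martingale. The quadratic market with allocations $\Gamma(r(t))$ is therefore equivalent to the old one with public signals $r(t)$. Thus (A.7) holds for it, with new constants in $\ell_j$, whenever the caps are slack for the old tree.

For small $\sigma>0$, perturb the values $r$ at the nodes of the new tree by at most $\sigma$, so that they become distinct. Call the result $r_\sigma$, and define

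$$R(t)=\mathfrak c^*+\sigma r_\sigma(t),\qquad\Theta(R)=c^*+\sigma\Gamma\big((R-\mathfrak c^*)/\sigma\big).$$

The value $R(t)$ identifies the node, so $R$ is a finite Markov chain. For small $\sigma$, both $R$ and $\Theta$ satisfy the bounds in the theorem.

**Step 3: large banks are rarely used.** In this market, measure water in units of $\sigma$. Use the stage payoffs $\sigma^{-2}\phi_j(\sigma y)$, and measure $\varepsilon\le1$ in the same units. These payoffs satisfy (3.1), and the allocations are bounded, uniformly in $\sigma$.

By never banking again, farmer $k$ secures $-C(1+b_k(t-1)^2)$ from period $t$ on. Her payoff in any $\varepsilon$-equilibrium of that sub-game therefore satisfies a bound of the same form.

Fix a history with $b(t-1)\in[0,B]^J$, and let constants depend on $B$. Since banks are nonnegative, (3.1) shows that the sum of the payoffs from $t$ on, with weights $1-s_k$, is at most $C-c|b(t)|^2$ on every path. Hence $\mathbb E|b(t)|^2\le C$ in an $\varepsilon$-equilibrium.

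Now let farmer $j$ choose a particular $b_j(t)$, and let everyone otherwise follow the profile. By (3.1) and the lower bound at $t+1$, each $k\ne j$ still gets at least $-C(1+\mathbb Eb_k(t)^2)\ge-C$. So farmer $j$ gets at most $C-c\,b_j(t)^2$, while the action $0$ gives her at least $-C$. Thus there is $B'$, independent of $\sigma$, such that every action above $B'$ loses at least $1$. In particular,

$$\mathbb P(b_j(t)>B')\le\varepsilon.$$

Apply this successively for $t=0,1,2$. We obtain $B_0\le B_1\le B_2$, independent of $\sigma$, and we choose them slack for the old tree. At $t=0$, the same argument applies to any continuation $\varepsilon$-equilibrium and any pure actions $b_{-j}\in[0,1]^{J-1}$. So we may also choose $B_0$ such that

$$\text{against such }b_{-j},\text{ every }b_j>B_0\text{ earns at least }1\text{ less than }b_j=\delta.\tag{A.8}$$

**Step 4: transfer.** Take $\sigma$ with $\sigma B_2\le\bar b$. At each history that respects the caps $B_t$, condition every mixed action on $[0,B_t]$. Each action changes by at most $\varepsilon$ in total variation. For fixed $\sigma$ the payoffs are bounded. So all sub-game payoffs, including those after deviations within the caps, change by at most $C_\sigma\varepsilon$.

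Within the caps, Lemma 3.1 shows that the stage payoffs converge uniformly, as $\sigma\to0$, to those of the quadratic market in Step 2. Choose first $\sigma$ and then $\varepsilon$ small. Every continuation $\varepsilon$-equilibrium then yields a continuation $\delta^{32}$-equilibrium of the quadratic market, whose first-period payoffs differ by at most $\eta_1\delta^2$ on $[0,B_0]^J$. A full $\varepsilon$-equilibrium likewise yields a full $\delta^{32}$-equilibrium.

Set $b_0=\sigma\delta$ and $\alpha_j=K/((1-s_j)U_j'b_0^2)$. Suppose $\eta_1$ and $\varepsilon$ were chosen small enough. Then (i) follows from (A.7), and (ii) follows from (A.6)–(A.8). Part (iii) follows from Lemma A.1, Markov's inequality and the total variation bound. ∎

### A.4 Proof of Theorem 2.5

We use the following result of [CDT09]: finding a $1/N$-Nash equilibrium of an $N\times N$ bimatrix game with payoffs in $[0,1]$ is PPAD-hard. Let $(\mathsf A^1,\mathsf A^2)$ be such a game, with indices $0\le k,l<N$. We may assume that $N$ is large. All constants below are absolute.

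In the benchmark,

$$S=\begin{pmatrix}3&1\\1&3\end{pmatrix},\qquad\tfrac43u_j(\xi)=-2\xi_j^2-\tfrac43\xi_1\xi_2+\tfrac23\xi_{-j}^2.$$

Fix a rational $\pi\in(0,\pi_0)^2$. Let $\nu$ be the full direction $Sq$, rescaled so that $\nu_1+\nu_2=1$. Since $q>0$, we have $\frac14<\nu_j<\frac34$. Thus $P_j:=2-2\nu_j/(3\nu_{-j})>0$.

Encode the two players' actions by the sets

$$X_1=\Big\{\frac k{8\nu_1N}\Big\},\qquad X_2=\Big\{\frac l{8\nu_2N^2}\Big\},$$

both contained in $[0,\frac12]$. On $X_1\times X_2$ we have $\nu\cdot\xi=(kN+l)/(8N^2)$. Let $f_j$ interpolate the values $\mathsf A^j_{kl}$ linearly between these points, and be constant after the last one. Its Lipschitz constant is at most $8N^2$. With $\varphi(t)=t^2-((t-1)^+)^2$, put

$$H_j(\xi)=\frac{2\varphi(\nu\cdot\xi)}{3\nu_1\nu_2}+P_j\max_{x\in X_j}(2x\xi_j-x^2)+N^{-6}f_j(\nu\cdot\xi).$$

Up to a function of $\xi_{-j}$, the sum $\frac43u_j+H_j$ equals

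$$\tilde g_j(\xi)=-P_j\operatorname{dist}(\xi_j,X_j)^2+N^{-6}f_j(\nu\cdot\xi)-\frac{2((\nu\cdot\xi-1)^+)^2}{3\nu_1\nu_2}.$$

The last term vanishes on the cube. For $\xi_j\ge1$ we have $\partial_j\tilde g_j\le-P_j\xi_j+8N^{-4}$. So Lemma A.1 applies in its Lipschitz form, uniformly in large $N$.

**The market.** Replace $\varphi$ on $[0,1]$ by its linear interpolant with mesh $N^{-4}$. The error is at most $N^{-8}$. The first and third terms of $H$ then form a network, because $\nu$ is full. The middle term is convex and piecewise linear in $\xi_j$, so it is supplied by Proposition 3.4(b). That pair also adds a function of $\xi_j$ to the other farmer's payoff, which does not affect her incentives.

The resulting network has $O(N^4)$ terms, uses a fixed finite set of pairs, and has $\|H\|=O(1)$. Apply Proposition 3.6 with $\delta=N^{-8}$. All data can be taken rational, the tree is computable in polynomial time, and its allocations are $O(N^{64})$.

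Use the allocations $2+\sigma\omega_j(t)$, where $\sigma=cN^{-64}$ makes $\sigma|\omega_j|\le\frac14$. This is a benchmark market. Since $v_j(c^*+y)=6+2y_j+u_j(y)/4$, it is exactly the quadratic market with slack caps $1/\sigma$, with payoffs scaled by $\sigma^2/4$. Take $\varepsilon=\sigma^2\delta^{32}/8$, which is inverse polynomial in $N$. This leaves room for a perturbation of order $\varepsilon$ that makes the total recharges distinct.

**Decoding.** Given an $\varepsilon$-equilibrium, put $\bar\xi=(b(0)/(\sigma\delta))\wedge1$. By (3.7) and Lemma A.1, this is a $CN^{-8}$-Nash equilibrium of $\tilde g$ on the cube. Let $\Delta_j=\operatorname{dist}(\bar\xi_j,X_j)$. The deviation that rounds $\bar\xi_j$ to $X_j$ gives

$$P_j\,\mathbb E\Delta_j^2\le8N^{-4}\,\mathbb E\Delta_j+CN^{-8}.$$

Hence $\mathbb E\Delta_j\le CN^{-4}$. Rounding either action therefore changes each $\mathbb Ef_j$ by at most $CN^{-2}$, whatever the other action is.

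A deviation to a point of $X_j$ has no distance penalty. So it raises $\mathbb Ef_j$ by at most $N^6\cdot CN^{-8}$. The rounded profile is thus a $CN^{-2}$-Nash equilibrium of $(\mathsf A^1,\mathsf A^2)$, and $CN^{-2}\le1/N$ for large $N$. ∎

### A.5 Proof of Theorem 2.6

A benchmark market is a quadratic market with slack caps. For $T=2$ there are no later decisions, and $F_j$ is quadratic and concave in $b_j$. For $T=3$, Lemma 3.2 applies to the last two periods and gives the unique continuation. Up to a common positive factor, $F_j$ is then a quadratic concave in $b_j$, plus an average of translates of $\Psi_j$. So it suffices to study $\Psi$.

Let $I=\{i:d_i(z)<z_i\}$ and $\varrho_I=(1+\sum_{i\in I}\lambda_i)^{-1}$. On the polyhedral region with a given $I$, (3.3) gives $\mathfrak d=\varrho_I\sum_{j\notin I}z_j$. In its interior, $\partial_j\Psi_j=0$ for $j\in I$. For $j\notin I$,

$$2\partial_j\Psi_j=-(Sd)_j-(1-\varrho_I)\chi_j(d),\qquad2\partial_j^2\Psi_j=\frac{s_j\varrho_I^2-2\varrho_I}{1-s_j}<0.$$

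The closure of this region is the simplicial cone generated by $\mathbf e_i$ for $i\in I$ and $-S^{-1}\mathbf e_j$ for $j\notin I$. So, outside a set of codimension two, the regions meet along walls between $I$ and $I'=I\cup\{k\}$. Such a wall has the equation

$$z_k+\lambda_k\varrho_{I'}\sum_{j\notin I'}z_j=0,$$

with $I'$ on the positive side. On crossing to that side, the jump of $2\partial_j\Psi_j$ is

$$(1-\varrho_I)\chi_k(d)\quad\text{for }j=k,\qquad-(\varrho_I-\varrho_{I'})\chi_j(d)\quad\text{for }j\notin I',$$

and it is zero for $j\in I$.

On the wall, $\chi_i(d)=\mu_i\mathfrak d\le0$ for $i\in I'$. Since the $s_j$ are equal, $\sum_j\chi_j=0$, and so $\sum_{j\notin I'}\chi_j(d)\ge0$. The normal vector has a positive $k$-th coordinate, and equal positive coordinates outside $I'$. Hence the normal jump of the piecewise linear field $(\partial_j\Psi_j)_j$ is nonpositive on every wall. This proves $\sum_j\partial_j^2\Psi_j\le0$, and the same follows for $F$.

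Suppose Theorem 2.3(i) holds with $g_j=\xi_j^2$. Fix a smooth $\varphi\ge0$, supported in the open cube, with integral $1$. For $\eta$ small enough,

$$\alpha_j\int F_j(b_0\xi)\,\partial_j^2\varphi(\xi)\,d\xi\ge2-\eta\|\partial_j^2\varphi\|_{L^1}>0\quad\text{for every }j.$$

This contradicts $\sum_j\partial_j^2F_j\le0$, and proves (a).

For $J=2$, at most one index lies outside $I'$. So each jump is nonpositive separately, and the continuous function $F_j$ is concave in $b_j$. A continuous game on compact intervals, with payoffs concave in own actions, has a pure equilibrium [R65]. Together with the unique continuation, it is sub-game perfect.

Finally, the $F_j$ have an absolute Lipschitz constant. They can be evaluated exactly in polynomial time, by checking the four cases of (3.3) at each node. Search a grid of mesh $c\varepsilon$ for a point at which no grid deviation gains more than $\varepsilon/2$. Rounding a pure equilibrium shows that such a point exists. Any such point, followed by the exact continuation, is an $\varepsilon$-equilibrium. ∎
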